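\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathrm{sc}}}

\title{Exact Likelihoods from $L^2$-Accurate Scores:\\ The Diffusion Model as a Normalizing Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score estimates that are accurate in $L^2$ suffice for sampling. It has not been known whether they also suffice for an accurate invertible model with an exact likelihood. Guarantees for the probability flow ODE need control of the derivatives of the estimates, and the known reduction from density estimation to score estimation returns functions that are not normalized. We show that $L^2$ accuracy is enough. We convert any $N$-step Gaussian diffusion model on $\R^d$, $d\ge2$, with bounded measurable networks into a smooth normalizing flow on the same space. The flow, its inverse and its exact density each cost $N$ network calls. It depends on a seed that is drawn once and then frozen. Averaged over the seed, its log-likelihood matches the evidence lower bound of the diffusion model at every point, to any prescribed accuracy. For any Gaussian-smoothed distribution with a finite second moment, scores with $L^2$ error $\esc$ thus give a flow with KL error at most $\esc^2/2+\eps$ at a cost of $\widetilde O(d/\eps)$ calls. This flow is polynomially well conditioned near most data points. We also prove that $\widetilde\Omega(d)$ calls are necessary, even for Gaussian data, so the dependence on the dimension is optimal up to logarithms.
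\end{abstract}

\section*{Introduction}

Diffusion models generate data by reversing a noising process with the help of learned score functions \citep{ho,song}. Their sampling theory needs few assumptions. If the scores are accurate in $L^2$, which is the error that training controls, then the stochastic sampler is accurate for essentially any data distribution \citep{chenA,benton,conforti}. Normalizing flows \citep{dinh} provide more than a sampler. A flow is an invertible map of the data space with a computable Jacobian determinant, so it gives an encoder, a decoder and an exactly normalized density. In the terms of \citet{kearns}, it is both a generator and an evaluator for one distribution. It is natural to ask whether $L^2$-accurate scores can be turned efficiently into such a model.

The usual candidate is the probability flow ODE \citep{song}. However, \citet{li} give an example in which the $L^2$ score error is arbitrarily small and the ODE sampler is far from the target in total variation. Their positive result therefore assumes accurate Jacobians. The high-accuracy solver of \citet{gatmiry} assumes Lipschitz estimates with sub-exponential errors, and \citet{cont} discusses the mismatch between the training loss and the stability of deterministic samplers. A stochastic corrector helps \citep{chenB}, but it gives up invertibility and the likelihood. A second approach starts from the variational bound. In this way \citet{chewi} reduce a relaxed form of density estimation to score estimation. Their estimators are accurate on most of the mass, but they do not integrate to one. A third approach adds auxiliary coordinates \citep{huang,lee}, and then only the joint density of the data and the padding is exact. Finally, universality theorems give flows without padding \citep{koehler,draxler}, but no efficient way to build them from scores.

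This paper answers the question affirmatively, with no padding and no regularity assumption on the estimates. We convert a diffusion model into a smooth flow that makes the same number of network calls and whose mean log-likelihood matches the evidence lower bound (ELBO) of the model. It follows that KL error $\esc^2/2+\eps$ is attained with $\widetilde O(d/\eps)$ calls. We also show that the resulting flow is polynomially well conditioned near most data points, and that no method can evaluate likelihoods with fewer than $\widetilde\Omega(d)$ calls. The construction reads the forward noise from the position of the state inside a cell of a fine grid, and writes the backward noise to the same place. This overwriting changes volume by exactly the likelihood ratio that appears in the ELBO.

Several ingredients are known. \citet{mo}, following \citet{dasgupta}, describe a discrete reverse step as a bijection between forward and backward noise, built from conditional distribution functions \citep{rosenblatt}. Reusing backward noise after a random shift was proposed for Markov chain Monte Carlo by \citet{murray} and \citet{neal}, and it yields tractable densities on an enlarged space \citep{neal,xu}. Bits-back coding reuses noise in a similar way \citep{bitswap}, and \citet{koehler} store information in low-order digits of a flow's coordinates. The new points here are the realization of this reuse by a diffeomorphism of the data space alone, its analysis for merely measurable networks, and the bounds on conditioning and on the number of calls.

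Section~\ref{sec:elbo} writes the ELBO in terms of forward and backward noise. Section~\ref{sec:flow} constructs the flow, and Section~\ref{sec:lik} computes its likelihood. Section~\ref{sec:score} derives the guarantee for $L^2$-accurate scores. Section~\ref{sec:opt} treats conditioning and the lower bound. Throughout, $C$ and $c$ are positive absolute constants and $|\cdot|$ is the Euclidean norm. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\phi_T$ for the density of $\cN(0,TI)$.

\section{Forward Noise, Backward Noise and the ELBO}\label{sec:elbo}

Let $d\ge2$ and $h_1,\dots,h_N>0$, and put $n=Nd$. The forward process on $\R^d$ is
\begin{equation}\label{eq:forward}
X_k=X_{k-1}+\sqrt{h_k}\,Z_k,\qquad 1\le k\le N,
\end{equation}
where the $Z_k\sim\cN(0,I)$ are independent of each other and of $X_0$. The variance-preserving process of \citet{ho} takes this form after each state is rescaled. A \emph{diffusion model} draws $X_N\sim\cN(0,TI)$, for some $T\ge\sum_kh_k$, and then sets
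\begin{equation}\label{eq:reverse}
X_{k-1}=X_k-\sqrt{h_k}\;\frac{V_k-a_k(X_k)}{\lambda_k(X_k)},\qquad k=N,\dots,1,
\end{equation}
with fresh noise $V_k\sim\cN(0,I)$. Products and quotients of vectors are coordinatewise. The \emph{networks}
\[
a_k:\R^d\to[-A,A]^d,\qquad \lambda_k:\R^d\to[1/2,3/2]^d
\]
determine the mean and the diagonal variance of a reverse step. They are arbitrary Borel functions, and the bounds can be enforced by clipping. One \emph{call} returns $a_k(y)$ and $\lambda_k(y)$ for one index $k$ and one point $y$.

Equations \eqref{eq:forward} and \eqref{eq:reverse} describe the same path exactly when
\begin{equation}\label{eq:bijection}
V_k=\lambda_k(X_k)Z_k+a_k(X_k).
\end{equation}
For scalars $z,a,\lambda$, let
\begin{equation}\label{eq:ell}
\ell(z;a,\lambda)=\log\frac{\lambda\,\phi(\lambda z+a)}{\phi(z)}
=\log\lambda+\frac{z^2-(\lambda z+a)^2}{2}.
\end{equation}
The log-ratio of the model's path density to the forward density given $X_0$ is then
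\begin{equation}\label{eq:L}
\cL(X_0,\dots,X_N)=\log\phi_T(X_N)+\sum_{k=1}^N\sum_{i=1}^d
\ell\big(Z_{k,i};a_{k,i}(X_k),\lambda_{k,i}(X_k)\big),
\end{equation}
and $\ELBO(x)=\E[\cL\mid X_0=x]$ under \eqref{eq:forward}.

Each term of the double sum is a log-derivative. Indeed, $e^{\ell(z;a,\lambda)}$ is the derivative at $u=\Phi(z)$ of
\begin{equation}\label{eq:interval}
u\longmapsto\Phi\big(\lambda\Phi^{-1}(u)+a\big),
\end{equation}
which is an increasing bijection of $(0,1)$. We will apply this map to the fractional parts of the coordinates of the state.

\section{Constructing the Flow by Reusing the Backward Noise}\label{sec:flow}

We work in real arithmetic. A scalar operation is an arithmetic operation, an integer part, an evaluation of one of a few fixed functions of one variable, or the solution of a monotone scalar equation built from these.

\begin{definition}\label{def:flow}
A normalizing flow with $N$ calls is an orientation-preserving $C^\infty$ diffeomorphism $F:\R^d\to\R^d$ such that each of the maps $x\mapsto(F(x),\det DF(x))$ and $F^{-1}$ can be computed with $N$ calls and $O(Nd)$ scalar operations. Its density is
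\[
q(x)=\phi_1(F(x))\det DF(x).
\]
This is the exact density of $F^{-1}(G)$ for $G\sim\cN(0,I)$.
\end{definition}

The construction has one accuracy parameter $\eta\in(0,1/10]$. Put
\begin{equation}\label{eq:params}
h=\min_kh_k,\qquad R=1+\sqrt{2\log(1/\eta)},\qquad \rho=\eta\sqrt h,\qquad \delta=\eta^2\sqrt h/N.
\end{equation}
We always take $\eta$ small enough that $R\ge A$. Fix two smooth functions on $\R$.
\begin{itemize}
\item The cutoff $\chi$ is even and is nonincreasing on $[0,\infty)$. It equals $1$ on $[-R,R]$, vanishes outside $(-10R,10R)$, and satisfies $|\chi'|\le1/(8R)$.
\item The staircase $\psi$ is nondecreasing, and $\psi(s)=\lfloor s\rfloor$ whenever the fractional part $\{s\}$ lies in $[\eta,1-\eta]$.
\end{itemize}

The grid $\delta\mathbb Z^d$ cuts $\R^d$ into open cubes, which we call cells. A point $x$ in a cell is determined by the corner $\mathsf c(x)$ of the cell and by the vector $z(x)\in\R^d$, where
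\begin{equation}\label{eq:coords}
\mathsf c(x)=\delta\lfloor x/\delta\rfloor,\qquad z_i(x)=\Phi^{-1}\big(\{x_{i+1}/\delta\}\big).
\end{equation}
Indices are cyclic, so $x_{d+1}=x_1$. Thus the noise for coordinate $i$ is stored in coordinate $i+1$.

The \emph{seed} is $\omega=(\theta_k,\xi_k)_{k\le N}$, where $\theta_k$ is uniform on $[0,1)^d$, $\xi_k\sim\cN(0,I)$, and all these vectors are independent. It is drawn once and becomes a parameter of the flow. Step $k$ uses two maps.

The \emph{forward map} $S_k$ adds the stored noise to the state. For $i=1,\dots,d$ in turn, it performs the shear
\begin{equation}\label{eq:shear}
x_i\leftarrow x_i+\delta\,\chi(z_i(x))\,\psi\big(\sqrt{h_k}\,z_i(x)/\delta\big),
\end{equation}
with increment zero when $x_{i+1}\in\delta\mathbb Z$.

The \emph{backward map} $B_k$ replaces the stored noise by the backward noise \eqref{eq:bijection}. It fixes the cell boundaries and sends each cell to itself. On the cell with corner $\mathsf c$, it calls the networks once to obtain
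\[
(a,\lambda)=(a_k,\lambda_k)(\mathsf c+\rho\xi_k).
\]
It then replaces $z$ by $H(z)$, where
\begin{equation}\label{eq:H}
H_i(z)=z_i+w(z)g_i(z_i),\qquad g_i(s)=\chi(s)\big((\lambda_i-1)s+a_i\big),\qquad w(z)=\prod_{j=1}^d\chi(z_j/10).
\end{equation}
Finally, we set
\begin{equation}\label{eq:F}
F_k(x)=B_k\big(S_k(x+\delta\theta_k)\big),\qquad F_\omega=T^{-1/2}\,F_N\circ\dots\circ F_1,
\end{equation}
and write $q_\omega$ for the density of $F_\omega$. Algorithms~\ref{alg:lik} and~\ref{alg:samp} evaluate this density and sample from it.

\begin{figure}[t]
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithm}[H]\small
\caption{Exact log-likelihood of $x$}\label{alg:lik}
\begin{algorithmic}[1]
\State $J\gets0$
\For{$k=1,\dots,N$}
\State $x\gets S_k(x+\delta\theta_k)$
\State call $(a_k,\lambda_k)$ at $\mathsf c(x)+\rho\xi_k$
\State $J\gets J+\log\det DB_k(x)$
\State $x\gets B_k(x)$
\EndFor
\State \Return $\log\phi_T(x)+J$
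\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithm}[H]\small
\caption{Exact sampling from $q_\omega$}\label{alg:samp}
\begin{algorithmic}[1]
\State draw $x\sim\cN(0,TI)$
\For{$k=N,\dots,1$}
\State call $(a_k,\lambda_k)$ at $\mathsf c(x)+\rho\xi_k$
\State $x\gets B_k^{-1}(x)$
\State $x\gets S_k^{-1}(x)$
\State $x\gets x-\delta\theta_k$
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}
\end{minipage}
\end{figure}

Call $z\in\R^d$ \emph{regular} for step $k$ if $|z_i|\le R$ and $\{\sqrt{h_k}z_i/\delta\}\in[\eta,1-\eta]$ for every $i$. At regular points the cutoffs have no effect.

\begin{proposition}\label{prop:flow}
For every seed, $F_\omega$ is a normalizing flow with $N$ calls. The maps $S_k$ preserve volume, and inside a cell, with $z=z(x)$,
\begin{equation}\label{eq:det}
\det DB_k(x)=\prod_{i=1}^d\frac{\phi(H_i(z))}{\phi(z_i)}\big(1+w(z)g_i'(z_i)\big).
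\end{equation}
The logarithm of each factor is at most $CR^2$ in absolute value. If $z$ is regular for step $k$, then
\begin{equation}\label{eq:regular}
S_k(x)=x+\delta\big\lfloor\sqrt{h_k}\,z/\delta\big\rfloor,\qquad z(S_k(x))=z,\qquad H(z)=\lambda z+a,
\end{equation}
and the $i$th factor in \eqref{eq:det} equals $e^{\ell(z_i;a_i,\lambda_i)}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:flow}.\end{proof}

The flow is smooth even if the networks are discontinuous. Their outputs are constant on each cell, and $B_k$ is the identity near the cell boundaries.

\section{The Likelihood of the Flow and the ELBO}\label{sec:lik}

Fix an input $x$. From now on, the first subscript of a trajectory variable is the step, and the second, if present, is the coordinate. Let
\[
x_0=x,\qquad x_k=F_k(x_{k-1}),\qquad z_k=z(x_{k-1}+\delta\theta_k),\qquad y_k=\mathsf c(x_k)+\rho\xi_k .
\]
Thus $z_k$ is the noise used at step $k$, and $y_k$ is the point at which the networks are called. Call $z$ \emph{safe} for step $k$ if $|z_i|\le R-1$ and $\{\sqrt{h_k}z_i/\delta\}\in[2\eta,1-2\eta]$ for every $i$. A safe vector is regular, and so is every vector close enough to it.

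The shifts $\theta_k$ make the reused noise independent across steps. The vectors $\xi_k$ hide the rounding errors from the networks. As a result, the points $y_k$ can be coupled to be \emph{equal} to the forward process, so no continuity of the networks is needed.

\begin{lemma}\label{lem:couple}
For every $x$, there is a coupling of the seed with the process \eqref{eq:forward} started at $X_0=x$ such that, with probability at least $1-13n\eta$, the following hold for all $1\le k\le N$:
\begin{enumerate}[label=\Roman*.]
\item $z_k$ is safe for step $k$;
\item $y_k=X_k$;
\item $\|z_k-Z_k\|_\infty\le4\eta R$ and $\|x_k-X_k\|_\infty\le2\eta R\sqrt h$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:couple}.\end{proof}

On this event, the output of Algorithm~\ref{alg:lik} nearly equals \eqref{eq:L}. Taking expectations gives the conversion theorem.

\begin{theorem}\label{thm:elbo}
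For every diffusion model \eqref{eq:reverse} and every $x\in\R^d$,
\[
\big|\E_\omega\log q_\omega(x)-\ELBO(x)\big|\le Cn^3\eta^{1/3}\Big(1+\frac{|x|}{\sqrt T}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:elbo}.\end{proof}

\begin{remark}
Theorem~\ref{thm:elbo} does not refer to a data distribution, and decreasing $\eta$ does not increase the number of calls. On any finite data set, the average ELBO of a model of the form \eqref{eq:reverse} is therefore attained, up to an arbitrarily small loss, as the exact average log-likelihood of a flow with the same number of calls.
\end{remark}

\section{Density Estimation from $L^2$-Accurate Scores}\label{sec:score}

Let $X_*$ have any law on $\R^d$ with $\E|X_*|^2\le M$. Let $p_t$ be the density of $X_*+\sqrt t\,G$, where $G\sim\cN(0,I)$ is independent of $X_*$, and let $s_t=\nabla\log p_t$. Since $X_*$ need not have a density, the target is, as usual, $p=p_{\sigma^2}$ for a given $\sigma>0$.

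For $\eps\in(0,1]$, put
\begin{equation}\label{eq:schedule}
\Lambda=\log\frac{4(M+d\sigma^2)}{\eps\sigma^2},\qquad \kappa=\frac{\eps}{8d\Lambda},\qquad t_k=\sigma^2(1+\kappa)^k,\qquad h_k=t_k-t_{k-1}.
\end{equation}
Let $N$ be the least integer with $t_N\ge\sigma^2e^\Lambda$, and let $T=t_N$. We have $\Lambda\ge2$, $\kappa\Lambda\le1/16$ and $\log(1+\kappa)\ge\kappa/(1+\kappa)$. Hence
\begin{equation}\label{eq:N}
1+N\kappa\le2\Lambda,\qquad N\le16\,d\Lambda^2/\eps .
\end{equation}
The error of Borel score estimates $\hat s_1,\dots,\hat s_N$ is
\begin{equation}\label{eq:esc}
\esc^2=\sum_{k=1}^N\kappa t_k\,\E_{Y\sim p_{t_k}}\big|\hat s_k(Y)-s_{t_k}(Y)\big|^2 .
\end{equation}
Since $\kappa t_k=(1+\kappa)h_k$, this is the standard time-integrated $L^2$ error. We use the model \eqref{eq:reverse} with
\begin{equation}\label{eq:ddpm}
\lambda_{k,i}=\lambda:=\sqrt{1+\kappa},\qquad a_k=\mathrm{clip}\big(\sqrt{\kappa t_k}\,\hat s_k\big),
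\end{equation}
where $\mathrm{clip}$ projects each coordinate onto $[-1,1]$. Apart from the clipping, this is the reverse process of \citet{ho} with the posterior variance.

Let $P$ be the law of the path \eqref{eq:forward} with $X_0=X_*+\sigma G$, and let $Q$ be the law of the path \eqref{eq:reverse}. Up to constants and the clipping, the next bound is known \citep{benton,conforti}. We include a short proof for our schedule.

\begin{lemma}\label{lem:path}
With the choices above, $\KL(P\|Q)\le(\esc^2+\eps)/2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

We now take $\eta=c(\eps/n^3)^3$, with $c$ small enough that
\begin{equation}\label{eq:eta}
Cn^3\eta^{1/3}\le\eps/4,\qquad 13n\eta\le\eps/2,\qquad 20N\eta R^2\le1,
\end{equation}
where $C$ is the constant of Theorem~\ref{thm:elbo}. Since $e^\Lambda\ge d/\eps$, both $\log n$ and $\log(1/\eta)$ are $O(\Lambda)$.

\begin{theorem}\label{thm:kl}
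Let $d\ge2$ and $\E|X_*|^2\le M$, and let the score estimates be arbitrary Borel functions with error \eqref{eq:esc}. Then $F_\omega$ is a normalizing flow with at most $16\,d\Lambda^2/\eps$ calls, and
\[
\E_\omega\,\KL(p\|q_\omega)\le\tfrac12\esc^2+\eps .
\]
In particular, some seed attains this bound, and a random seed satisfies $\KL(p\|q_\omega)\le5\esc^2+10\eps$ with probability at least $9/10$.
\end{theorem}
\begin{proof}
The density $p$ is bounded and has a finite second moment, so its entropy is finite. By \eqref{eq:L},
\[
\KL(P\|Q)=\E\log p(X_0)-\E\,\ELBO(X_0).
\]
Moreover $\E|X_0|\le\sqrt{M+d\sigma^2}\le\sqrt T$. Theorem~\ref{thm:elbo} and \eqref{eq:eta} therefore give
\[
\E_\omega\KL(p\|q_\omega)=\E\log p(X_0)-\E\,\E_\omega\log q_\omega(X_0)\le\KL(P\|Q)+\eps/2 .
\]
Fubini's theorem applies by the bound \eqref{eq:crude} in Appendix~\ref{app:elbo}. Lemma~\ref{lem:path} proves the first claim. The last claim is Markov's inequality, which applies because each $q_\omega$ is a probability density and so $\KL(p\|q_\omega)\ge0$.
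\end{proof}

\begin{remark}
The guarantee concerns the individual densities $q_\omega$, and is stronger than a guarantee for their mixture over $\omega$. Once the seed is fixed, Algorithm~\ref{alg:samp} is a deterministic invertible function of one Gaussian vector. By Pinsker's inequality it is also accurate in total variation. This does not contradict the example of \citet{li}, which concerns the probability flow sampler.
\end{remark}

\section{Conditioning and Optimality}\label{sec:opt}

We now show that the flow does not rely on exponentially fine scales at typical points, and that its number of calls is nearly optimal in $d$.

\subsection{Polynomial Conditioning near Typical Points}

A composition of $N$ steps could distort lengths by a factor exponential in $N$. Near a typical point, however, the shears act as translations. Each coordinate is then stretched only by the accumulated likelihood ratio of a single coordinate of the diffusion. We bound the logarithm of this ratio by $O(\Lambda)$.

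\begin{theorem}\label{thm:cond}
In the setting of Theorem~\ref{thm:kl}, there is an absolute constant $C$ such that the following holds with
\[
K=e^{C\Lambda}=\Big(\frac{4(M/\sigma^2+d)}{\eps}\Big)^{C}.
\]
Draw $x\sim p$ and $\omega$ independently. With probability at least $1-\esc^2-2\eps$, at every $x'$ with $\|x'-x\|_\infty\le\sigma/K$ the matrix $\sigma DF_\omega(x')$ is diagonal, with diagonal entries in $[1/K,K]$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cond}.\end{proof}

The bound involves no Lipschitz constant of the true or the estimated scores.

\subsection{A Nearly Matching Lower Bound}

The lower bound holds for the easier task of estimating one log-density. An algorithm receives $x\sim p$ and may call estimates $\hat s_t(y)$ adaptively, at any $t\ge\sigma^2$ and $y\in\R^d$. It has no other access to $p$, and calls made in preprocessing are counted.

\begin{theorem}\label{thm:lower}
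Let $d\ge100$, $\sigma^2=1/4$ and $\alpha\in(0,1]$. Suppose that a randomized algorithm makes at most $m$ calls and, with probability at least $2/3$, outputs a number within $1/20$ of $\log p(x)$. Suppose that it does so for every $p=\cN(0,\Sigma)$ with $I/3\preceq\Sigma\preceq8I$, and for all estimates that satisfy
\[
t\,\E_{Y\sim p_t}|\hat s_t(Y)-s_t(Y)|^2\le\alpha^2\qquad\text{for all }t\ge\sigma^2 .
\]
Then $m\ge d/\big(40\log(d/\alpha^2)\big)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
For positive densities, $\KL(p\|q)=\E_p[r-1-\log r]$ with $r=q/p$. The integrand is nonnegative, and it exceeds $10^{-3}$ when $|\log r|>1/20$. So Theorem~\ref{thm:lower} applies to the evaluator of any model with expected KL error at most $1/3000$. Take $\alpha=1/d$, $M=8d$ and a small constant $\eps$. Then $\esc^2\le2\Lambda/d^2$, and for large $d$ Theorem~\ref{thm:kl} reaches this error with $O(d\log^2d)$ calls. By Theorem~\ref{thm:lower}, $\Omega(d/\log d)$ calls are necessary.
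\end{remark}

\section*{Conclusion}

We have shown that $L^2$-accurate scores yield an accurate normalizing flow on the data space. Any efficient score learner therefore gives an efficient learner in KL divergence, with a generator and an evaluator for the same distribution. At constant accuracy the cost is $\widetilde\Theta(d)$ score calls.

Two limitations remain. First, we do not know whether the factor $1/\eps$ in the cost is necessary. Second, Theorem~\ref{thm:cond} is local. The flow rearranges small pieces of space, its derivative may be very large between these pieces, and it need not send nearby data points to nearby codes at larger scales. Whether global regularity can be obtained as well, for targets that admit a regular transport map, is open.

\begin{thebibliography}{99}\small
\bibitem[Benton et~al.(2024)]{benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
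\bibitem[Braverman et~al.(2020)]{braverman} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[Chen et~al.(2023a)]{chenA} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.
\bibitem[Chen et~al.(2023b)]{chenB} S.~Chen, S.~Chewi, H.~Lee, Y.~Li, J.~Lu and A.~Salim. The probability flow ODE is provably fast. \emph{NeurIPS}, 2023.
\bibitem[Chewi et~al.(2025)]{chewi} S.~Chewi, A.~Kalavasis, A.~Mehrotra and O.~Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
\bibitem[Conforti et~al.(2025)]{conforti} G.~Conforti, A.~Durmus and M.~Gentiloni~Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 2025.
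\bibitem[Cont(2026)]{cont} R.~Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.
\bibitem[Dasgupta et~al.(2026)]{dasgupta} S.~Dasgupta et~al. Preprint on reverse-time diffusion processes in discrete time, 2026. Cited after Mo et~al. (2026).
\bibitem[Davidson and Szarek(2001)]{davidson} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Dinh et~al.(2017)]{dinh} L.~Dinh, J.~Sohl-Dickstein and S.~Bengio. Density estimation using Real NVP. \emph{ICLR}, 2017.
\bibitem[Draxler et~al.(2024)]{draxler} F.~Draxler, S.~Wahl, C.~Schn\"orr and U.~K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. \emph{ICML}, 2024.
\bibitem[Gatmiry et~al.(2026)]{gatmiry} K.~Gatmiry, S.~Chen and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
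\bibitem[Guo et~al.(2005)]{guo} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem[Ho et~al.(2020)]{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Huang et~al.(2020)]{huang} C.-W. Huang, L.~Dinh and A.~Courville. Augmented normalizing flows: bridging the gap between generative flows and latent variable models. arXiv:2002.07101, 2020.
\bibitem[Kearns et~al.(1994)]{kearns} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~E. Schapire and L.~Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
\bibitem[Kingma et~al.(2019)]{bitswap} F.~H. Kingma, P.~Abbeel and J.~Ho. Bit-Swap: recursive bits-back coding for lossless compression with hierarchical latent variables. \emph{ICML}, 2019.
\bibitem[Koehler et~al.(2021)]{koehler} F.~Koehler, V.~Mehta and A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. \emph{ICML}, 2021.
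\bibitem[Laurent and Massart(2000)]{laurent} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
\bibitem[Lee et~al.(2021)]{lee} H.~Lee, C.~Pabbaraju, A.~Sevekari and A.~Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951, 2021.
\bibitem[Li et~al.(2024)]{li} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
\bibitem[Lov\'asz and Vempala(2007)]{lovasz} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem[Mo et~al.(2026)]{mo} Y.~Mo, W.~Zhou and S.~Dasgupta. A theoretical perspective on DDPM: the denoising process as an exact reverse-time diffusion. arXiv preprint, 2026.
\bibitem[Muirhead(1982)]{muirhead} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
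\bibitem[Murray and Elliott(2012)]{murray} I.~Murray and L.~T. Elliott. Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187, 2012.
\bibitem[Neal(2012)]{neal} R.~M. Neal. How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070, 2012.
\bibitem[Rosenblatt(1952)]{rosenblatt} M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 1952.
\bibitem[Song et~al.(2021)]{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Xu et~al.(2023)]{xu} Z.~Xu, N.~Chen and T.~Campbell. MixFlows: principled variational inference via mixed flows. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

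The increment in \eqref{eq:shear} depends only on $x_{i+1}$, and $i+1\ne i$ because $d\ge2$. It is smooth between consecutive points of $\delta\mathbb Z$ and vanishes near them. Each shear is therefore a smooth volume-preserving diffeomorphism, inverted by subtracting the increment. If $z(x)$ is regular, every increment is an integer multiple of $\delta$, so no shear changes $z(x)$. This proves the first two identities in \eqref{eq:regular}.

Next consider $H$. We have $\chi(s)+s\chi'(s)\in[-5/4,1]$, $|\lambda_i-1|\le1/2$ and $|a_i|\le R$. Hence
\[
|g_i'(s)|=\big|(\lambda_i-1)(\chi(s)+s\chi'(s))+a_i\chi'(s)\big|\le\tfrac58+\tfrac18=\tfrac34 .
\]
For each fixed $v\in[0,1]$, the map $s\mapsto s+vg_i(s)$ is thus an increasing bijection of $\R$. It fixes every $s$ with $|s|\ge10R$, so it maps $[-10R,10R]$ onto itself. Since $\chi(s/10)=1$ on that interval, the map preserves the value of $\chi(s/10)$. Therefore $w\circ H=w$. It follows that $H$ is a bijection: the unique preimage of $z'$ is found by putting $v=w(z')$ and solving the $d$ monotone equations $z_i+vg_i(z_i)=z_i'$.

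Write $g=(g_i(z_i))_{i\le d}$. Then
\[
DH=\operatorname{diag}(1+wg_i')+g\,(\nabla w)^\top .
\]
For every $i$ we have $g_i\,\partial_iw=0$, because $g_i=0$ when $|z_i|\ge10R$ and $\partial_iw=0$ otherwise. The matrix determinant lemma gives $\det DH=\prod_i(1+wg_i')>0$. So $H$ is a smooth diffeomorphism, and it is the identity outside $[-100R,100R]^d$.

On each cell, $B_k$ is conjugate to $H$ through $x_{i+1}=\mathsf c_{i+1}+\delta\Phi(z_i)$. This gives \eqref{eq:det}. Moreover, $B_k$ is the identity within distance $\delta\Phi(-100R)$ of the cell boundaries. It is therefore a smooth diffeomorphism of $\R^d$, however $(a,\lambda)$ varies from cell to cell.

The $i$th factor in \eqref{eq:det} equals $1$ if $|z_i|\ge10R$. Otherwise $|z_i|,|H_i(z)|\le10R$, and the logarithm of the factor is at most $50R^2+\log4$ in absolute value. At a regular point we have $w=1$, $\chi(z_i)=1$ and $\chi'(z_i)=0$. This gives $H(z)=\lambda z+a$ and the factor $e^{\ell(z_i;a_i,\lambda_i)}$.

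Finally, $B_k$ preserves cells, so $B_k^{-1}$ can locate the point of the call from its own input. Each step therefore costs one call and $O(d)$ scalar operations in either direction. \qed

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

Let $\mathcal F_k$ be the $\sigma$-field generated by $(\theta_j,\xi_j)_{j\le k}$. The state $x_{k-1}$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the vector $\{x_{k-1}/\delta+\theta_k\}$ is uniform on $[0,1)^d$, so $z_k\sim\cN(0,I)$.

Let $E_0$ be the event that every $z_k$ is safe and every $\|\xi_k\|_\infty\le R$. A standard normal variable exceeds $R-1$ in absolute value with probability at most $e^{-(R-1)^2/2}=\eta$. If a real random variable has a unimodal density $f$, its fractional part has density at most $1+\max f$. Since $\sqrt{h_k}/\delta\ge1$, the density of $\{\sqrt{h_k}z_{k,i}/\delta\}$ is at most $2$. This variable thus falls outside $[2\eta,1-2\eta]$ with probability at most $8\eta$. A union bound gives $\Pr(E_0^c)\le10n\eta$.

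Define the accumulated rounding error
\[
e_k=\mathsf c(x_k)-x-\sum_{j\le k}\sqrt{h_j}\,z_j .
\]
Because $B_k$ preserves cells, $e_k$ is determined by $\mathcal F_{k-1}$ and $\theta_k$. On $E_0$, by \eqref{eq:regular}, $e_k$ is a sum of $k$ shifts $\delta\theta_j$, $k$ rounding errors of the shears, $k-1$ displacements within a cell, and one displacement to a corner. Each has sup-norm at most $\delta$, so $\|e_k\|_\infty\le3N\delta$ on $E_0$. Put
\[
\bar e_k=e_k\mathbf 1\{\|e_k\|_\infty\le3N\delta\},\qquad \xi_k'=\xi_k+\bar e_k/\rho,\qquad Y_k=x+\sum_{j\le k}\sqrt{h_j}\,z_j+\rho\xi_k' .
\]
Then $Y_k=y_k$ for all $k$ on $E_0$.

We compare the law of $Y=(Y_1,\dots,Y_N)$ with the forward process in two steps. First, given $\mathcal F_{k-1}$ and $\theta_k$, we have $\xi_k'\sim\cN(\bar e_k/\rho,I)$. By the chain rule and convexity of relative entropy, the KL divergence of $(z_k,\xi_k')_{k\le N}$ from a standard Gaussian vector is at most
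\[
\sum_k\frac{\E|\bar e_k|^2}{2\rho^2}\le\frac{9nN^2\delta^2}{2\rho^2}=\frac92\,n\eta^2 .
\]
Second, suppose that $(z_k,\xi_k')_{k\le N}$ were exactly standard Gaussian, and put $Y_0=x$ and $\xi_0'=0$. Given $\xi'$, the increments $(Y_k-Y_{k-1})/\sqrt{h_k}$ would be independent with laws $\cN\big(\rho(\xi_k'-\xi_{k-1}')/\sqrt{h_k},I\big)$. By convexity, the KL divergence of $Y$ from the forward process would be at most
\[
\sum_k\frac{\rho^2\,\E|\xi_k'-\xi_{k-1}'|^2}{2h}\le n\eta^2 .
\]
Apply Pinsker's inequality to each step, and then the triangle inequality. The total variation distance between $Y$ and the forward process is at most $3\eta\sqrt n$.

A maximal coupling, which can be chosen measurably in $x$, now gives a forward process $X$ with $\Pr(X\ne Y)\le3\eta\sqrt n$. The event $E_0\cap\{X=Y\}$ has probability at least $1-13n\eta$, and I and II hold on it. On the same event,
\[
\Big\|X_k-x-\sum_{j\le k}\sqrt{h_j}\,z_j\Big\|_\infty=\|e_k+\rho\xi_k\|_\infty\le3N\delta+\rho R\le2\eta R\sqrt h .
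\]
Taking differences in $k$ gives $\|Z_k-z_k\|_\infty\le4\eta R$. Also $\|x_k-X_k\|_\infty=\|x_k-y_k\|_\infty\le\delta+\rho R\le2\eta R\sqrt h$. This proves III. \qed

\section{Proof of Theorem~\ref{thm:elbo}}\label{app:elbo}

Put $\gamma=1+|x|/\sqrt T$. Use the coupling of Lemma~\ref{lem:couple}, and let $E$ be the event on which I--III hold. Since translations and the maps $S_k$ preserve volume,
\begin{equation}\label{eq:logq}
\log q_\omega(x)=\log\phi_T(x_N)+\sum_{k=1}^N\log\det DB_k\big(S_k(x_{k-1}+\delta\theta_k)\big).
\end{equation}

We first give bounds that do not depend on $E$. Since $|\psi(s)|\le|s|+2$, step $k$ moves each coordinate by at most $10R\sqrt{h_k}+4\delta$. Hence $|x_N-x|\le14RN\sqrt{dT}$. Together with Proposition~\ref{prop:flow}, this gives, for every seed,
\begin{equation}\label{eq:crude}
|\log q_\omega(x)-\log\phi_T(x)|\le Cn^2R^2\gamma .
\end{equation}
For the forward process, $|\ell(Z_{k,i};a,\lambda)|\le C(R^2+Z_{k,i}^2)$, and $X_N-x$ is a centered Gaussian vector with covariance at most $TI$. Therefore
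\begin{equation}\label{eq:crude2}
\big(\E|\cL-\log\phi_T(x)|^2\big)^{1/2}\le CnR^2\gamma .
\end{equation}
By \eqref{eq:crude}, \eqref{eq:crude2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E\big[|\log q_\omega(x)-\cL|\,\mathbf 1_{E^c}\big]\le Cn^2R^2\gamma\sqrt{n\eta}.
\end{equation}

On $E$, every $z_k$ is regular and $y_k=X_k$. By Proposition~\ref{prop:flow}, the sum in \eqref{eq:logq} equals
\[
\sum_{k,i}\ell\big(z_{k,i};a_{k,i}(X_k),\lambda_{k,i}(X_k)\big).
\]
For $|s|\le2R$, $|a|\le R$ and $\lambda\in[1/2,3/2]$, we have
\begin{equation}\label{eq:lip}
|\partial_s\ell(s;a,\lambda)|=|(1-\lambda^2)s-\lambda a|\le4R .
\end{equation}
By III, the sum therefore differs from the double sum in \eqref{eq:L} by at most $16n\eta R^2$. Again by III,
\[
|\log\phi_T(x_N)-\log\phi_T(X_N)|\le\frac{|x_N-X_N|\,\big(|x_N|+|x_N-X_N|\big)}{T}\le Cn\eta R^2\gamma .
\]
Adding \eqref{eq:bad}, we obtain $\E|\log q_\omega(x)-\cL|\le Cn^3R^2\sqrt\eta\,\gamma$. The theorem follows, since $R^2\le C\eta^{-1/6}$ and $\E\cL=\ELBO(x)$. \qed

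\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

We use the exact backward noise given the data point \citep[Lemma~1 and Proposition~1]{mo}. In our normalization it is
\begin{equation}\label{eq:zeta}
\zeta_k=\lambda Z_k+b_k,\qquad b_k=\sqrt{\kappa/t_k}\,(X_*-X_k).
\end{equation}
Under the forward process, $\zeta_k\sim\cN(0,I)$, and $\zeta_k$ is independent of $(X_*,X_k,\dots,X_N)$. To check this, note that $\lambda^2h_k=\kappa t_k$. Hence $\zeta_k$ is uncorrelated with $X_k-X_*$ and has covariance $(\lambda^2-\kappa)I=I$. These two vectors are jointly Gaussian, and they are independent of $X_*$ and of the later increments.

Write $a_k$ for $a_k(X_k)$. Given $(X_*,X_k)$, the vector $\lambda Z_k$ has law $\cN(-b_k,I)$. Under $Q$, given $X_k$, it has law $\cN(-a_k,I)$. Therefore
\begin{equation}\label{eq:step}
\E\,\KL\big(P_{X_{k-1}\mid X_k}\,\|\,Q_{X_{k-1}\mid X_k}\big)=\tfrac12\E|a_k-b_k|^2-I(X_*;X_{k-1}\mid X_k).
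\end{equation}
Let $\mu_k=\E|X_*-\E[X_*\mid X_k]|^2$, so that $\mu_k\le dt_k$. By Tweedie's formula, $a_k^*:=\E[b_k\mid X_k]$ equals $\sqrt{\kappa t_k}\,s_{t_k}(X_k)$. By orthogonality,
\[
\E|a_k-b_k|^2=\E|a_k-a_k^*|^2+\kappa\mu_k/t_k .
\]
The I-MMSE identity \citep{guo} states that the derivative of $I(X_*;X_*+\sqrt t\,G)$ with respect to $1/t$ is half the minimum mean-square error at noise level $t$. This error is nondecreasing in $t$, and $1/t_{k-1}-1/t_k=\kappa/t_k$. By the Markov property,
\[
I(X_*;X_{k-1}\mid X_k)=I(X_*;X_{k-1})-I(X_*;X_k)\ge\frac{\kappa\mu_{k-1}}{2t_k}.
\]
Convexity gives $\KL(p_T\|\phi_T)\le M/(2T)$. Summing \eqref{eq:step} by the chain rule, we obtain
\begin{equation}\label{eq:sum}
\KL(P\|Q)\le\frac M{2T}+\frac12\sum_k\E|a_k-a_k^*|^2+\frac\kappa2\sum_k\frac{\mu_k-\mu_{k-1}}{t_k}.
\end{equation}
Summation by parts bounds the last sum by
\[
\frac{\mu_N}{t_N}+\sum_{k=1}^{N-1}\mu_k\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)\le d(1+N\kappa).
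\]
It remains to account for the clipping. For real $u,v$,
\[
(\mathrm{clip}(u)-v)^2\le(u-v)^2+(|v|-1)_+^2\le(u-v)^2+v^4/16 .
\]
Jensen's inequality gives $\E(a_{k,i}^*)^4\le\E b_{k,i}^4=3\kappa^2$. Hence $\sum_k\E|a_k-a_k^*|^2\le\esc^2+Nd\kappa^2$. Substituting into \eqref{eq:sum} and using \eqref{eq:schedule} and \eqref{eq:N}, we get
\[
\KL(P\|Q)\le\frac M{2T}+\frac{\esc^2}2+\kappa d(1+N\kappa)\le\frac\eps8+\frac{\esc^2}2+\frac\eps4 .
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

We first bound the likelihood ratio of each coordinate along the forward process. Write $a_{k,i}$ for $a_{k,i}(X_k)$, define $V_k$ by \eqref{eq:bijection}, and define $\zeta_k,b_k$ by \eqref{eq:zeta}. Put
\[
U_i=\sum_{k\le N}a_{k,i}^2,\qquad L=\log(18n/\eps)=O(\Lambda).
\]
We use the following consequence of \citet[Lemma~1]{laurent}. A centered Gaussian vector with covariance $\Sigma$ has squared norm at most $2\operatorname{tr}\Sigma+3\|\Sigma\|L$, except with probability $e^{-L}$.

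Under $Q$, the vector $V_k$ is standard Gaussian and independent of $(X_k,\dots,X_N)$. Conditioning successively shows that, for every $m$ and $i$, the variable
\[
\exp\Big(\pm\frac12\sum_{k\le m}a_{k,i}V_{k,i}-\frac18\sum_{k\le m}a_{k,i}^2\Big)
\]
has mean one. By Markov's inequality and a union bound, outside an event of $Q$-probability at most $3ne^{-L}$,
\begin{equation}\label{eq:Qev}
\Big|\sum_{k\le m}a_{k,i}V_{k,i}\Big|\le\frac{U_i}4+2L,\qquad \sum_{k\le N}V_{k,i}^2\le2N+3L\qquad\text{for all }i,m .
\end{equation}
The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most $\KL(P\|Q)$. Hence $P(\mathcal A)\le2Q(\mathcal A)+2\KL(P\|Q)$ for every event $\mathcal A$. By Lemma~\ref{lem:path}, \eqref{eq:Qev} fails under $P$ with probability at most $6ne^{-L}+\esc^2+\eps$.

Under the forward process, the same exponential argument applies to $\zeta_k$. Moreover, $(b_{k,i})_{k\le N}$ is a centered Gaussian vector with covariance matrix $(\kappa\lambda^{-|k-j|})_{k,j}$. This matrix has trace $N\kappa$, and its norm is at most $\kappa(\lambda+1)/(\lambda-1)=(\lambda+1)^2\le6$. So, outside an event of probability at most $3de^{-L}$,
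\begin{equation}\label{eq:Pev}
\Big|\sum_{k\le N}a_{k,i}\zeta_{k,i}\Big|\le\frac{U_i}4+2L,\qquad\sum_{k\le N}b_{k,i}^2\le2N\kappa+18L\qquad\text{for all }i .
\end{equation}

Suppose that \eqref{eq:Qev} and \eqref{eq:Pev} hold. By \eqref{eq:bijection} and \eqref{eq:zeta}, we have $a_k=V_k-\zeta_k+b_k$. Using $ab\le a^2/4+b^2$, we get
\[
U_i=\sum_ka_{k,i}(V_{k,i}-\zeta_{k,i}+b_{k,i})\le\frac34U_i+4L+\sum_kb_{k,i}^2 .
\]
Thus $U_i\le88L+8N\kappa=O(\Lambda)$. Substituting $Z_{k,i}=(V_{k,i}-a_{k,i})/\lambda$ into \eqref{eq:ell} gives
\[
\ell(Z_{k,i};a_{k,i},\lambda)=\log\lambda+\frac{a_{k,i}^2-2a_{k,i}V_{k,i}-\kappa V_{k,i}^2}{2\lambda^2}.
\]
Since $N\log\lambda\le N\kappa/2\le\Lambda$, it follows from \eqref{eq:Qev} that
\begin{equation}\label{eq:Gamma}
\Big|\sum_{k\le m}\ell(Z_{k,i};a_{k,i},\lambda)\Big|\le\Gamma:=C\Lambda\qquad\text{for all }i,m .
\end{equation}

Now apply Lemma~\ref{lem:couple} conditionally on $(X_*,X_0)$, with $x=X_0$. The seed remains independent of $x$. By \eqref{eq:eta}, conclusions I--III and \eqref{eq:Gamma} hold together, except with probability
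\[
9ne^{-L}+\esc^2+\eps+13n\eta\le\esc^2+2\eps .
\]
Fix an outcome for which they hold. Put
\[
\beta=\eta\delta/\sqrt T\le\eta,\qquad r=\delta\beta\,\phi(R)\,e^{-\Gamma-1},\qquad \mathcal U=\{x':\|x'-x\|_\infty\le r\},
\]
and let $G_m=F_m\circ\dots\circ F_1$. We claim that $G_m$ acts coordinatewise on $\mathcal U$, and that the logarithm of the derivative of its coordinate $i+1$ is within $20m\eta R^2$ of the sum in \eqref{eq:Gamma}.

The claim is trivial for $m=0$. Assume it for $m-1$, and let $x'\in\mathcal U$. By \eqref{eq:eta}, the derivatives of $G_{m-1}$ on $\mathcal U$ are at most $e^{\Gamma+1}$. Hence $\|G_{m-1}(x')-x_{m-1}\|_\infty\le\delta\beta\phi(R)$. We have $\|z_m\|_\infty\le R-1$, and $\Phi'\ge\phi(R)$ on $[-R,R]$. So $G_{m-1}(x')+\delta\theta_m$ lies in the same cell as $x_{m-1}+\delta\theta_m$, and its stored noise $z'$ satisfies $\|z'-z_m\|_\infty\le\beta$.

Since $z_m$ is safe and $\sqrt{h_m}\,\beta/\delta\le\eta$, the vector $z'$ is regular and $\lfloor\sqrt{h_m}z'/\delta\rfloor=\lfloor\sqrt{h_m}z_m/\delta\rfloor$. By \eqref{eq:regular}, $S_m$ therefore translates all these points by the same grid vector, and for all of them the networks are called at $y_m=X_m$. The map $B_m$ then acts on the fractional part of coordinate $i+1$ by \eqref{eq:interval}, with log-derivative $\ell(z_i';a_{m,i},\lambda)$. By \eqref{eq:lip} and III, this is within $4R(\beta+4\eta R)\le20\eta R^2$ of $\ell(Z_{m,i};a_{m,i},\lambda)$. This completes the induction.

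For $m=N$, the claim shows that $\sqrt T\,DF_\omega$ is diagonal on $\mathcal U$, with entries in $[e^{-\Gamma-1},e^{\Gamma+1}]$. Finally, we have $\sigma^2\le T\le2\sigma^2e^\Lambda$, $h=\kappa\sigma^2$ and $\phi(R)\ge c\eta^2$, and each of $N$, $1/\kappa$ and $1/\eta$ is at most $e^{C\Lambda}$. Hence $r\ge\sigma e^{-C\Lambda}$, and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We reduce the problem to estimating a log-determinant from matrix--vector products. The use of Wishart matrices against adaptive products is due to \citet{braverman}. Write $\mathcal W_d(\nu,\Psi)$ for the Wishart law with $\nu$ degrees of freedom and scale matrix $\Psi$.

Draw $\Omega\sim\mathcal W_d(4d,I/(4d))$ and put $\Sigma=\Omega^{-1}$. The singular values of a $4d\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $2\sqrt d$, except with probability $2e^{-u^2/2}$ \citep{davidson}. Taking $u=\sqrt d/5$ shows that
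\begin{equation}\label{eq:spec}
I/8\preceq\Omega\preceq3I
\end{equation}
with probability at least $1-2e^{-d/50}$. On this event, $p=\cN(0,\Sigma)$ is admissible, with $X_*\sim\cN(0,\Sigma-\sigma^2I)$.

For $\tau=t-\sigma^2\ge0$, the score is $s_t(y)=-\Omega(I+\tau\Omega)^{-1}y$. Define
\[
D=\lceil12\log(d/\alpha^2)\rceil,\qquad E_\tau=\frac{\tau(3I-\Omega)}{1+3\tau},\qquad \hat s_t(y)=-\frac{\Omega}{1+3\tau}\sum_{j=0}^{D-1}E_\tau^jy .
\]
Summing the geometric series gives $\hat s_t=(I-E_\tau^D)s_t$. Under \eqref{eq:spec}, we have $\|E_\tau\|\le23/24$ and $t\,\E|s_t|^2\le d$. Hence $t\,\E|\hat s_t-s_t|^2\le de^{-D/12}\le\alpha^2$, so these estimates are admissible. For every $\Omega$, a call to $\hat s_t$ can be answered with $D$ products of $\Omega$ with a vector.

Run the algorithm on $x\sim\cN(0,\Omega^{-1})$ with these estimates, stopping it after $m$ calls. We have
\[
2\log p(x)=\log\det\Omega-x^\top\Omega x-d\log(2\pi),
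\]
and one more product reveals $x^\top\Omega x$. So $mD+1$ products determine $\log\det\Omega$ to within $1/10$ with probability at least
\begin{equation}\label{eq:success}
\tfrac23\big(1-2e^{-d/50}\big)>0.48 .
\end{equation}

Suppose, for a contradiction, that $mD+1\le k:=\lfloor d/2\rfloor$. We may assume that exactly $k$ products are made. Condition on $x$ and on the randomness of the algorithm. By Bayes' rule, $\Omega$ has conditional law $\mathcal W_d(4d+1,\Pi^{-1})$, where $\Pi=4dI+xx^\top$. Thus $W=\Pi^{1/2}\Omega\Pi^{1/2}$ has law $\mathcal W_d(\nu,I)$ with $\nu=4d+1$. A product with $\Omega$ can be computed from one product with $W$, and the two log-determinants differ by a known constant.

By rotation invariance, we may assume that the first product reveals the first column of $W$. The Schur complement $W'$ of $W_{11}$ is independent of this column and has law $\mathcal W_{d-1}(\nu-1,I)$ \citep[Theorem~3.2.10]{muirhead}. Given the column, any further product with $W$ can be computed from one product with $W'$, and $\log\det W=\log W_{11}+\log\det W'$. By induction on the number of products, the probability of success is at most
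\begin{equation}\label{eq:anti}
\sup_{v\in\R}\Pr\big(|\log\det W''-v|\le1/10\big),\qquad W''\sim\mathcal W_{d-k}(\nu-k,I).
\end{equation}

Iterating the same Schur decomposition shows that $\log\det W''$ is a sum of $d-k\ge d/2$ independent terms. Each is the logarithm of a chi-square variable with some number $j\le5d$ of degrees of freedom. Such a term has a log-concave density and variance $\sum_{i\ge0}(j/2+i)^{-2}\ge2/j$. The sum therefore has a log-concave density and variance at least $1/5$. A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \citep[Lemma~5.5]{lovasz}. So \eqref{eq:anti} is at most $\sqrt5/5<0.45$, which contradicts \eqref{eq:success}.

Hence $mD\ge\lfloor d/2\rfloor\ge d/3$. Since $D\le13\log(d/\alpha^2)$, the theorem follows. \qed

\end{document}
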